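# THE BERGER–WANG FORMULA FOR UNCONSTRAINED LINEAR DISCRETE AND DIFFERENTIAL INCLUSIONS OF GOURSAT–DARBOUX TYPE

Claude

*Autonomous unpublished manuscript*

We consider linear inclusions of Goursat–Darboux type whose coefficients are chosen at every point from a compact set of matrices. In the absence of state constraints, the greatest growth rate of solutions is proved to equal the supremum of the rates obtained with coefficients periodic in all variables. This holds for discrete inclusions in any number of variables and for differential inclusions in two variables. It gives a necessary and sufficient condition for absolute stability. In the discrete case the rate is computable for finite rational sets of coefficients, whereas a linear state constraint can destroy both the formula and computability.

## 1. Introduction

Processes with two independent variables, whose coefficients may change from point to point, occur in two-dimensional filtering and in the control of hyperbolic systems. Mahmudov [13] studied them as discrete and differential inclusions of Goursat–Darboux type. He obtained optimality conditions on a fixed rectangle, which are sufficient in the convex case.

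The present article treats the inclusions generated by the Fornasini–Marchesini model [7] with switched or uncertain coefficients. Their graphs are in general nonconvex. We ask how fast a solution can be made to grow as the domain increases, and when all solutions decay.

For one independent variable the answer is the theorem of M. A. Berger and Y. Wang [3]: periodic switchings determine the greatest growth rate. Quantitative and nonlinear versions are given in [5, 11]. For operators in Hilbert space the theorem is false [8]. Shulman and Turovskii [16] and Morris [14] proved it for precompact sets of operators, up to a term measuring noncompactness. This does not settle the case of two variables. There the set of transition operators is not precompact, and the additional term equals the whole growth rate, because any finite pattern of coefficients can be repeated infinitely often.

Spectral criteria are known for constant coefficients [7], and sufficient conditions for switched two-dimensional and hyperbolic systems are found in [1, 2]. Converse Lyapunov theorems in Banach spaces are proved in [9]. To our knowledge, no exact spectral criterion was known for coefficients switching in both variables. The aperiodic tilings of R. Berger [4] even suggest that periodic patterns should not be enough.

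We show that they are enough. The main observation is that subtracting two solutions whose coefficients differ at one point cancels every path that avoids this point. Repeating the operation turns products of certain $n\times n$ matrices into signed sums of monodromy operators.

After the preliminaries of Section 2, the article has four parts.

In the first part (Section 3), the formula is proved for unconstrained discrete inclusions in any number of variables. We also show that a positive rate is exceeded by at most a polynomial factor, and that the rate is continuous and, for finite rational data, computable.

In the second part (Section 4), we study the four-point difference approximation of [13], for a right-hand side that contains no derivatives.

In the third part (Section 5), the formula is proved for unconstrained linear hyperbolic inclusions in two variables with constant characteristic speeds. This covers Goursat–Darboux inclusions in which the coefficients of the first derivatives switch as well. It also implies convergence of the rates considered in Section 4.

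In the fourth part (Section 6), we show that the discrete formula and computability can fail when the state is constrained to a subspace, and we give an example.

## 2. Needed facts and problem statement

We write $r(X)$ for the spectral radius of $X$ and $\|X\|_e$ for its distance to the compact operators. Constants $C$ do not depend on the switching or on the horizon $T$. For a bounded set $\Sigma$ of operators, let $\Sigma^l$ be the set of products of $l$ of its elements, and put
$$\hat r(\Sigma)=\lim_{l\to\infty}\sup_{X\in\Sigma^l}\|X\|^{1/l},\qquad \bar r(\Sigma)=\sup_{l\ge1}\sup_{X\in\Sigma^l}r(X)^{1/l}.$$

**Theorem 2.1.** (i) [3] *For a bounded set of complex $n\times n$ matrices, $\hat r(\Sigma)=\bar r(\Sigma)$.*

(ii) [14, 16] *For a finite set of bounded operators in a complex Hilbert space,*
$$\hat r(\Sigma)=\max\Big\{\bar r(\Sigma),\ \lim_{l\to\infty}\sup_{X\in\Sigma^l}\|X\|_e^{1/l}\Big\}.$$

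The next two lemmas are standard.

**Lemma 2.2.** *Let $\mathcal X$ be a nonempty set of complex $n\times n$ matrices. There are a basis in which all its elements are block upper triangular, and finitely many nonempty products $Y_i$ of its elements, such that*
$$\|X^\circ\|\le C\max_i r(XY_i),\qquad X\in\operatorname{span}\mathcal X. \tag{2.1}$$
*Here $X^\circ$ is the block diagonal part of $X$.*

*Proof.* Take a maximal chain of common invariant subspaces. By Burnside's theorem [15], on each diagonal block the products span either zero or the full matrix algebra. Choose the $Y_i$ so that they span each nonzero block. The trace of a diagonal block of $XY_i$ has modulus at most $n\,r(XY_i)$, and these traces determine $X^\circ$ linearly. □

**Lemma 2.3.** (i) *If an $l\times l$ matrix satisfies $\|X\|\le b$ and $r(X)\le1$, then $\|X^T\|\le C(b,l)T^{l-1}$ for $T\ge1$.*

(ii) *Let $Y,Y'$ be operators in a Hilbert space with $\operatorname{rank}Y\le n$, $\|Y\|\le b$ and $\|Y'-Y\|\le\varepsilon b$. Then $r(Y)\le r(Y')+C(n)\varepsilon^{1/(2n)}b$.*

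(iii) *The spectral radius is norm continuous at every compact operator.*

*Proof.* Part (i) follows from the Schur triangular form.

In (ii), $Y$ is the orthogonal sum of zero and an operator in dimension at most $2n$. Surround its eigenvalues and zero by discs of radius $\delta b$, where $\delta\le1$. By the Schur form, its resolvent is bounded by $C_1\delta^{-2n}/b$ outside these discs. Take $\delta=(2C_1\varepsilon)^{1/(2n)}$; if this exceeds $1$, the assertion is trivial. The spectra of $Y+\theta(Y'-Y)$, $0\le\theta\le1$, stay inside the discs. By continuity of the Riesz projections, the component containing the largest eigenvalue of $Y$ contains a spectral point of $Y'$. Its diameter is at most $2(n+1)\delta b$.

Part (iii) follows from upper semicontinuity of the spectrum and the same persistence of isolated eigenvalues [10, Chapter IV]. □

The discrete inclusion of [13] is
$$x_{t,\tau}\in a(x_{t,\tau-1},x_{t-1,\tau},x_{t-1,\tau-1}), \tag{2.2}$$
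and we take $a(x,y,z)=\{A_1x+A_2y+A_3z:(A_1,A_2,A_3)\in\mathcal M\}$.

More generally, let $\mathcal S$ be a nonempty finite set of nonzero vectors of $\mathbb Z^d$ with nonnegative coordinates. Let $\mathcal M$ be a nonempty compact set of tuples $A=(A_e)_{e\in\mathcal S}$ of real $n\times n$ matrices. Consider
$$x(p)\in\Big\{\sum_{e\in\mathcal S}A_e\,x(p-e):A\in\mathcal M\Big\}. \tag{2.3}$$
A choice $\sigma(p)\in\mathcal M$ at every point is called a *switching*. The *level* of $p$ is $s(p)=p_1+\dots+p_d$, and we put $m=\max_{e\in\mathcal S}s(e)$.

Given a subspace $F\subseteq\mathbb R^n$, let $V(T)$ be the optimal value of the problem
$$\begin{gathered}\sup_{s(p)=T}|x(p)|\longrightarrow\sup,\qquad \text{(2.3) holds for }1\le s(p)\le T,\\ x(p)\in F\ \text{ for } s(p)\le T,\qquad |x(p)|\le1\ \text{ for }s(p)\le0.\end{gathered} \tag{2.4}$$
The *growth rate* is $\rho=\limsup V(T)^{1/T}$. The problem is *unconstrained* if $F=\mathbb R^n$.

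*Definition 2.4.* A *Floquet solution* is a nonzero solution on $\mathbb Z^d$, with values in $F+iF$, of the form $x(p)=\zeta^{s(p)}y(p)$. Here $\zeta\in\mathbb C\setminus\{0\}$, and both $y$ and the switching are periodic in every variable. We denote by $\rho_{\rm per}$ the supremum of the numbers $|\zeta|$, and put $\rho_{\rm per}=0$ if there are none.

Taking real and imaginary parts, we see that $\rho_{\rm per}\le\rho$.

In Sections 4 and 5 we study the unconstrained differential inclusion
$$x_{t\tau}\in\{A_1x_t+A_2x_\tau+A_3x:(A_1,A_2,A_3)\in\mathcal M\}. \tag{2.5}$$
Its solutions are locally Lipschitz, and the mixed derivative is taken in the sense of distributions. Put $s=t+\tau$ and $\xi=t-\tau$. We also study locally bounded solutions of
$$z_s+\Lambda z_\xi\in\{Az:A\in\mathcal M\},\qquad z\in\mathbb R^n, \tag{2.6}$$
where $\Lambda$ is a constant real diagonal matrix. In both cases $\mathcal M$ is nonempty and compact, and switchings are measurable.

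Let $V(T)$ now be the supremum of the $L^\infty$ norms of $(x,x_t,x_\tau)$, respectively $z$, on the line $s=T$, over solutions for which this norm is at most $1$ on $s=0$. The function $V$ is submultiplicative, and the *growth exponent* is $\lambda=\lim T^{-1}\log V(T)$.

A Floquet solution is a nonzero complex solution $e^{\nu s}y$ for which $y$ and the switching are invariant under a lattice of rank two. Let $\lambda_{\rm per}$ be the supremum of the numbers $\operatorname{Re}\nu$. Again $\lambda_{\rm per}\le\lambda$.

## 3. Necessary and sufficient conditions for discrete inclusions

**Theorem 3.1.** *For the unconstrained problem (2.4),*
$$\rho=\rho_{\rm per}. \tag{3.1}$$
*If $\rho>0$, then $V(T)\le CT^\kappa\rho^T$ for all $T\ge1$, where $\kappa=n(nm+2d-1)$.*

*Proof.* It suffices to prove $V(T)\le CT^\kappa\mu^T$ for each positive $\mu\ge\rho_{\rm per}$. Replacing $A_e$ by $\mu^{-s(e)}A_e$, we may assume $\rho_{\rm per}\le\mu=1$.

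Put
$$(L_\sigma x)(p)=\sum_e\sigma_e(p)x(p-e),\qquad G_\sigma=(I-L_\sigma)^{-1}=\sum_{j\ge0}L_\sigma^j.$$
The entry $G_\sigma(p,q)$ is a finite sum, over paths from $q$ to $p$ with steps in $\mathcal S$, of products of coefficients. It vanishes unless $q\le p$ coordinatewise. On kernels with this property, the seminorm
$$\|K\|_T=\sup_p\sum_{q:\ s(p-q)\le T}\|K(p,q)\|$$
is submultiplicative. The initial data in (2.4) act as a bounded source on the levels $1,\dots,m$. Hence $V(T)\le C\sup_\sigma\|G_\sigma\|_T$.

Let $\mathbb L=\{p:s(p)=0\}$. Take $\omega\in\mathbb Z^d$ with $s(\omega)>0$, an integer $W\ge1$, and a switching on $0<s\le s(\omega)$ that is invariant under $W\mathbb L$. Its *monodromy matrix* acts on the finite-dimensional space of complex $W\mathbb L$-invariant data on $-m<s\le0$. It solves the equation up to level $s(\omega)$ and translates the result back by $\omega$.

Extend the switching with period $\omega$. A nonzero eigenvalue $\theta$ of the monodromy matrix gives a solution with $x(p+\omega)=\theta x(p)$. This is a Floquet solution with $\zeta^{s(\omega)}=\theta$. Thus every monodromy matrix has spectral radius at most $1$.

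*Step 1. A constant switching.* Fix $A^0\in\mathcal M$, and write $L_0,G_0$ for the operators of the constant switching $A^0$. Advancing $m$ consecutive levels by one step is a convolution on $\mathbb L$. Its symbol is a continuous $nm\times nm$ matrix function on a torus. At a rational frequency, each nonzero eigenvalue gives a Floquet solution. So the symbol has spectral radius at most $1$ everywhere. Lemma 2.3(i) and Fourier inversion give
$$\|G_0(p,q)\|\le C(1+s(p-q))^{nm-1},\qquad \|G_0\|_T\le CT^{nm-1+d}. \tag{3.2}$$

*Step 2. Cancellation of paths.* Let $\mathcal X$ consist of all matrices
$$X=\sum_e(B_e-A^0_e)\,G_\sigma(p-e,q), \tag{3.3}$$
with arbitrary $B\in\mathcal M$, $\sigma$, $p$ and $q$. We claim that
$$r(X_k\cdots X_1)\le2^k,\qquad X_1,\dots,X_k\in\mathcal X. \tag{3.4}$$

We may assume that no $X_j$ is zero. After translations, $X_j$ is formed from $B^j$, $\sigma_j$ and $(p,q)=(q_j,q_{j-1})$, where the points $0=q_0\le q_1\le\dots\le q_k=\omega$ are distinct. The matrix $X_j$ uses $\sigma_j$ only in the box $q_{j-1}\le p\le q_j$ with these two corners removed. These sets lie on disjoint ranges of levels.

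Take $W>s(\omega)$. For $\epsilon\in\{0,1\}^k$, define a $W\mathbb L$-invariant switching as follows.

- On the $j$th punctured box and its translates it equals $\sigma_j$.
- On $q_j+W\mathbb L$ it equals $B^j$ if $\epsilon_j=1$, and $A^0$ if $\epsilon_j=0$.
- Elsewhere it equals $A^0$.

Let $M_\epsilon$ be its monodromy matrix, and put
$$M=\sum_\epsilon(-1)^{k-\epsilon_1-\dots-\epsilon_k}M_\epsilon.$$
A product of $l$ matrices $M_\epsilon$ is a monodromy matrix with translation $l\omega$. Therefore $|\operatorname{tr}M^l|$ is at most $2^{kl}$ times the dimension of the space. This dimension does not depend on $l$, so $r(M)\le2^k$.

Now expand $M$ in paths. A path missing one of the sets $q_j+W\mathbb L$ has a weight independent of $\epsilon_j$, and it cancels. In each remaining path, the coefficient at the $j$th marked point becomes $B^j_e-A^0_e$. Since $W>s(\omega)$, the only point of $q_{j-1}+W\mathbb L$ from which a path reaches $q_j$ is $q_{j-1}$. Consequently
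$$M=\Psi X_k\cdots X_2\Theta.$$
Here $\Theta$ sends the data to $\sum_e(B^1_e-A_e^0)x(q_1-e)$. The data $\Psi v$ equal $v$ on $W\mathbb L$ and zero elsewhere. As $\Theta\Psi=X_1$, the matrices $M$ and $X_k\cdots X_1$ have the same nonzero eigenvalues. This proves (3.4).

*Step 3. Triangular form.* Apply Lemma 2.2 to $\mathcal X$. By (2.1) and (3.4), $\|X^\circ\|\le C$ for all $X\in\mathcal X$, whatever the distance between $p$ and $q$ in (3.3).

For any switching put $K=(L_\sigma-L_0)G_0$ and $R=(L_\sigma-L_0)G_\sigma$. All entries of these kernels belong to $\mathcal X$, and
$$G_\sigma=G_0(I-K)^{-1},\qquad (I-K)^{-1}=I+R.$$
Taking diagonal blocks gives $(I-K^\circ)^{-1}=I+R^\circ$, and $\|I+R^\circ\|_T\le CT^d$. The entries of $K-K^\circ$ are strictly upper triangular, so
$$G_\sigma=G_0\sum_{j=0}^{n-1}\big[(I+R^\circ)(K-K^\circ)\big]^j(I+R^\circ).$$
By (3.2), $\|K-K^\circ\|_T\le CT^{nm-1+d}$. Hence $\|G_\sigma\|_T\le CT^\kappa$. □

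**Theorem 3.2.** *In the unconstrained problem, $\rho$ depends continuously on $\mathcal M$ in the Hausdorff metric. There is an algorithm which, given a finite set $\mathcal M$ with rational entries and a rational $\varepsilon>0$, finds an interval of length at most $\varepsilon$ containing $\rho$. The same holds for polytopes with rational vertices.*

*Proof.* For $T\ge m$, the function $\overline V(T)=\max_{T-m<j\le T}V(j)$ is submultiplicative. Thus Theorem 3.1 gives
$$\inf_{T\ge m}\overline V(T)^{1/T}=\rho=\sup r(M)^{1/s(\omega)},$$
where the supremum is over all monodromy matrices.

Each $\overline V(T)$ is a maximum over finitely many coefficients and initial vectors, and is continuous in $\mathcal M$. So the left side is upper semicontinuous. The right side is lower semicontinuous.

For finite rational $\mathcal M$, the terms on both sides can be enumerated and computed to any accuracy. We do so until an upper bound and a lower bound differ by at most $\varepsilon$. Finally, a solution is affine in the coefficients at each single point, so $V$ is unchanged when $\mathcal M$ is replaced by its convex hull. □

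Now impose on (2.2) the boundary conditions $x_{t,0}=\alpha_t$, $x_{0,\tau}=\beta_\tau$, where $\alpha_0=\beta_0$. Call this problem *absolutely stable* if there are $C$ and $\theta\in(0,1)$ such that all solutions with bounded boundary data satisfy
$$|x_{t,\tau}|\le C\theta^{\min(t,\tau)}\sup_j(|\alpha_j|+|\beta_j|). \tag{3.5}$$

**Theorem 3.3.** *The unconstrained boundary value problem for (2.2) is absolutely stable if and only if $\rho_{\rm per}<1$.*

*Proof.* If $\rho_{\rm per}<\theta<1$, then $\|G_\sigma(p,q)\|\le C\theta^{s(p-q)}$ by Theorem 3.1. The boundary data act as a bounded source on $\min(t,\tau)=1$. This set has at most two points on each level, and summation gives (3.5).

Conversely, translate a Floquet solution so that $x_{0,0}\ne0$. Only boundary data of index at most $T$ affect $x_{T,T}$. For $T$ a multiple of the periods, (3.5) therefore gives $|\zeta|^{2T}\le C\theta^T\max(1,|\zeta|^T)$. Hence $|\zeta|\le\sqrt\theta$. □

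*Remark 3.4.* The supremum defining $\rho_{\rm per}$ need not be attained. This already happens for one variable [6].

## 4. Approximation of the continuous problem

In this section $A_1=A_2=0$, as in the differential inclusion of [13], and $\mathcal M$ denotes the set of matrices $A_3$. The four-point approximation is
$$x(t+h,\tau+h)-x(t+h,\tau)-x(t,\tau+h)+x(t,\tau)\in h^2\mathcal Mx(t,\tau). \tag{4.1}$$
With unequal steps only their product would enter. After indexing the nodes by $\mathbb Z^2$, (4.1) has the form (2.2). Denote its unconstrained growth rate by $\rho_h$.

**Theorem 4.1.** *For the inclusion $x_{t\tau}\in\mathcal Mx$,*
$$\lambda_{\rm per}\le\liminf_{h\to0}\frac{\log\rho_h}{h}\le\limsup_{h\to0}\frac{\log\rho_h}{h}\le\lambda.$$

*Proof.* If $Av=\nu^2v$ with $A\in\mathcal M$, then $e^{\pm\nu s}v$ are solutions. Thus $\lambda_{\rm per}\ge0$. Also $\rho_h\ge1$, because $G_\sigma(p,0)=I$ on the positive coordinate axes.

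Put
$$Jf(P)=\int_{Q\le P}f(Q)\,dQ,\qquad J_hf(P)=Jf(\lfloor P\rfloor_h),$$
where $\lfloor P\rfloor_h$ is the lower left corner of the cell containing $P=(t,\tau)$. For $\operatorname{Re}\nu>0$, the operator $e^{-\nu s}(J-J_h)e^{\nu s}$ is dominated by convolution with a function of integral at most $2h/\operatorname{Re}\nu$.

Fix $\mu>\lambda$ and suppose that $\rho_h>e^{\mu h}$. By Theorem 3.1, (4.1) has a Floquet solution with $|\zeta|=e^{\mu'h}$, where $\mu'>\mu$. Extend it and its switching as constants on the cells. Summation of (4.1) gives $x=J_h\sigma x$.

Put $v=J\sigma x$ and use the norm $\|f\|=\sup e^{-\mu's}|f|$. Then
$$\|x-v\|\le C_\mu h\|x\|,\qquad v_{t\tau}=\sigma v+\sigma(x-v).$$
The functions $v,v_t,v_\tau$ are $O(e^{\mu's})$, and $\mu'>\mu>\lambda$. Duhamel's formula, with initial time tending to $-\infty$, therefore gives $\|v\|\le C_\mu\|x-v\|$. Thus $\|x\|\le C_\mu h\|x\|$, which is impossible for small $h$. This proves the last inequality.

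For the first inequality, it suffices to consider a Floquet solution with $\operatorname{Re}\nu_0>0$, switching $\sigma$ and lattice $\Omega$. The operators $K(\nu)=e^{-\nu s}Je^{\nu s}\sigma$ on $L^2(\mathbb R^2/\Omega)$ are compact and analytic for $\operatorname{Re}\nu>0$, and they tend to zero as $\operatorname{Re}\nu\to\infty$. By the analytic Fredholm theorem, $I-K(\nu)$ is invertible on the boundary of every sufficiently small disc about $\nu_0$. It is not invertible at $\nu_0$.

Choose linear maps $B_h\to I$ with $B_h\Omega\subset h\mathbb Z^2$. On each cell let $\sigma_h$ be a point of $\mathcal M$ nearest to the mean of $\sigma\circ B_h^{-1}$, chosen periodically. Then $\sigma_h\circ B_h\to\sigma$ in measure. Transfer $e^{-\nu s}J_he^{\nu s}\sigma_h$ to $\mathbb R^2/\Omega$ by means of $B_h$, and call the result $K_h(\nu)$.

We have $K_h\to K$ in norm, uniformly on the disc. Indeed, replacing $J_h$ by $J$ costs $O(h)$, the transferred convolution kernel converges in $L^1$, and the limiting convolution is compact.

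If $I-K_h$ were invertible throughout the disc for a sequence $h\to0$, the maximum principle would bound its inverse at $\nu_0$ uniformly. This is impossible. So for all small $h$ there is a nonzero solution $x=e^{\nu s}y$ of $x=J_h\sigma_hx$, with $y$ periodic and $\nu$ in the disc. It is a Floquet solution of (4.1), with $\zeta=e^{\nu h}$. □

## 5. Necessary and sufficient conditions for differential inclusions

**Theorem 5.1.** *Let $\Lambda$ be a constant real diagonal matrix and $\mathcal M$ a nonempty compact set. Then $\lambda=\lambda_{\rm per}$ for the inclusion (2.6).*

*Proof.* Rescale $\xi$ so that $\|\Lambda\|\le1$. Adding a multiple of $I$ to $\mathcal M$ shifts both exponents equally. It is therefore enough to assume $\lambda_{\rm per}<0$ and prove $\lambda\le0$.

In this proof, switchings may take values in the convex hull $\operatorname{co}\mathcal M$, although the hypothesis concerns $\mathcal M$ itself. Let $G_\sigma$ send $f$ to the solution of $z_s+\Lambda z_\xi=\sigma z+f$ that vanishes in the past. Fix $A^0\in\mathcal M$, write $G_0$ for its operator, and put $\mathcal D=\operatorname{co}\mathcal M-A^0$. Operator norms are $L^2$ norms unless stated otherwise.

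Let $\Pi_c$ be the projection onto the eigenspace of $\Lambda$ with eigenvalue $c$. Put
$$\sigma^{\parallel}=\sum_c\Pi_c\sigma\Pi_c,\qquad \sigma^\perp=\sigma-\sigma^\parallel,\qquad E_\sigma=G_{\sigma^\parallel},\qquad \Gamma_\sigma=G_\sigma-E_\sigma.$$

*Step 1. Convex combinations.* On a bounded time interval, the propagator of any switching is a norm limit of convex combinations of propagators of $\mathcal M$-valued switchings.

To see this, approximate $\sigma$ uniformly by an average of finitely many $\mathcal M$-valued switchings. Over a time $\eta$, the propagator has norm at most $e^{C\eta}$ and is affine in the switching up to $O(\eta^2)$. Replace it by the corresponding average on each of $O(1/\eta)$ consecutive intervals, and multiply out. The total error is $O(\eta)$. The argument applies equally on a circle and to ordinary differential equations.

*Step 2. Characteristics and the constant switching.* Let $\sigma=\sigma(s)$ be $\mathcal M$-valued with integer period $l$. Let $\Phi$ be the monodromy matrix of $\dot w=\sigma^\parallel w$. Solutions $e^{i\vartheta\xi}w(s)$ of (2.6) satisfy $\dot w=(\sigma-i\vartheta\Lambda)w$. By the Riemann–Lebesgue lemma, this equation has monodromy matrix
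$$e^{-i\vartheta l\Lambda}(\Phi+o(1)),\qquad\vartheta\to\infty.$$
The first factor is a scalar of modulus one on each block of $\Phi$. Hence $r(\Phi)\le e^{l\lambda_{\rm per}}$.

Apply Theorem 2.1(i) to the set of propagators over unit time, and then use Step 1. We find that the solutions of $\dot w=\sigma^\parallel w$ decay exponentially, uniformly over all switchings. In particular, $E_\sigma$ is uniformly bounded on every $L^p(\mathbb R^2)$.

The matrices $e^{A^0-i\vartheta\Lambda}$ have norm at most $e^{\|A^0\|}$ and spectral radius at most $e^{\lambda_{\rm per}}$. By Lemma 2.3(i), their powers decay exponentially, uniformly in $\vartheta$. Thus $G_0$ is bounded on $L^2(\mathbb R^2)$.

*Step 3. The kernel of $\Gamma_\sigma$.* The operator $Z=E_\sigma\sigma^\perp E_\sigma$ has kernel
$$Z(P,Q)=\sum_{c\ne c'}|c-c'|^{-1}\Phi_c(P,P_*)\,\sigma(P_*)\,\Phi_{c'}(P_*,Q). \tag{5.1}$$
Here $P_*$ is the corner of the forward broken line from $Q$ to $P$ with successive speeds $c'$ and $c$; the term is absent if there is no such line. The matrix $\Phi_c$ is the propagator of $\Pi_c\sigma\Pi_c$ along a characteristic of speed $c$, multiplied by $\Pi_c$.

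This kernel is supported in the forward cone and is bounded by $Ce^{-\varepsilon s(P-Q)}$ for some $\varepsilon>0$. So $Z$ is bounded from $L^1$ to $L^2$ and to $L^\infty$, and from $L^2$ to $L^\infty$. Duhamel's formula gives
$$\Gamma_\sigma=Z+G_\sigma\sigma^\perp Z=Z+E_\sigma\sigma^\perp Z+Z\sigma^\perp Z+Z\sigma^\perp G_\sigma\sigma^\perp Z. \tag{5.2}$$
By the first expression, $\Gamma_\sigma$ has a kernel that is uniformly bounded for bounded time differences. By the second,
$$\operatorname*{ess\,sup}_{P,Q}|\Gamma_\sigma(P,Q)|\le C(1+\|G_\sigma\|). \tag{5.3}$$

Call $(P,Q)$ *regular* if $s(P)>s(Q)$ and no characteristic joins $P$ and $Q$. For smooth $\sigma$, the kernel is Lipschitz near each regular pair, as we now show.

By (5.1) and (5.2), the kernel depends in a locally Lipschitz way on a bounded coefficient $\sigma$, in the supremum norms. Moreover,
$$\theta\,\Gamma_\sigma(\theta P+a,\theta Q+a)=\Gamma_{\theta\sigma(\theta\,\cdot\,+a)}(P,Q).$$
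Differentiating in $a$ and $\theta$, we obtain locally bounded derivatives in the directions $(a,a)$ and $(P-Q,0)$. Near a regular pair the kernel solves the homogeneous equation in $P$. So $\Pi_c\Gamma_\sigma$ also has a bounded derivative in the direction $((1,c),0)$. These directions span $\mathbb R^4$, which proves the assertion.

*Step 4. Signed sums of monodromy operators.* Fix a vector $\omega$ with $s(\omega)>0$ and a period $W$ in $\xi$. Define monodromy operators $M_\sigma$ on $L^2(\mathbb R/W\mathbb Z)$ as in Section 3. We claim that for finite sums,
$$r\Big(\sum_ic_iM_{\sigma_i}\Big)\le\sum_i|c_i|\quad\text{whenever the sum is a compact operator.} \tag{5.4}$$

First let the $\sigma_i$ be $\mathcal M$-valued. A product of the $M_{\sigma_i}$ is again the monodromy operator of a switching $\sigma$. It differs from that of $\sigma^\parallel$ by a Hilbert–Schmidt operator. Indeed, the first Duhamel term has a bounded kernel, as in (5.1), and the remainder is an integral of bounded operators composed with such terms. By Step 2, the essential norms of all products are therefore bounded by one constant.

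It follows that a spectral point of a product with modulus greater than $1$ is an eigenvalue. Such an eigenvalue would give a solution $z=e^{\nu s}y$ with $\operatorname{Re}\nu>0$ and $y$ doubly periodic and locally square integrable. Duhamel's formula from $s=-\infty$, used twice, gives $z=Z\sigma^\perp z$. Thus $y$ is bounded, contrary to $\lambda_{\rm per}<0$.

Theorem 2.1(ii) now gives $\hat r(\{M_{\sigma_i}\})\le1$. This implies the inequality in (5.4), even without compactness. The case of values in $\operatorname{co}\mathcal M$ follows from Step 1 and Lemma 2.3(iii).

*Step 5. Cancellation on small squares.* Let $\mathcal X$ consist of the matrices $\Delta\Gamma_\sigma(P,Q)$ with $\Delta\in\mathcal D$, $\sigma$ smooth and $(P,Q)$ regular. Under mollification of a measurable switching, $G_\sigma$ and $E_\sigma$ converge strongly on strips of finite height. Hence $\Delta\Gamma_\sigma(P,Q)\in\operatorname{span}\mathcal X$ almost everywhere, for every switching.

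Apply Lemma 2.2 to $\mathcal X$, and let $k_0$ be the greatest length of the products $Y_i$. We prove that there is $b\in(0,1)$ with the following property.

> $(*)$ If $|\Gamma_\sigma|\le N$ almost everywhere, with $N\ge1$, and $\Delta\in\mathcal D$, then the operator with kernel $(\Delta\Gamma_\sigma)^\circ$ between any two unit squares of the $(s,\xi)$-plane has norm at most $CN^{1-b}$.

We may assume that $N$ is large. By the local bound in Step 3, we may also assume that the time ranges of the squares are at least $1$ apart. Choose $\eta$ comparable to $N^{-1/(4k_0+4)}$, with $1/\eta$ an integer, and divide both squares into squares of side $\eta$.

We first record an estimate. Let $D',D$ be squares of side $\eta$ lying in disjoint time slabs $S',S$ of height $\eta$, with $S'$ the earlier one. Suppose that a switching $\tilde\sigma$ differs from $\sigma$ only in these slabs, by $\delta'$ and $\delta$ respectively. Then
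$$1_DG_{\tilde\sigma}1_{D'}=1_D(I+G_{\tilde\sigma}\delta)\,G_\sigma\,(I+\delta'G_{\tilde\sigma})1_{D'}.$$
The two corrections to $I$ act within a single slab and have norm $O(\eta)$. By finite speed of propagation, they involve only the rectangles obtained by tripling the widths of $D$ and $D'$. Between these rectangles, $\Gamma_\sigma$ has norm $O(\eta^2N)$ and $E_\sigma$ has norm $O(\eta)$. Thus
$$\|1_DG_{\tilde\sigma}1_{D'}-1_D\Gamma_\sigma1_{D'}\|\le C(\eta^3N+\eta). \tag{5.5}$$
Here $N$ need only bound the kernel between the two rectangles. The last term is absent if no characteristic meets both.

Now take small squares $D',D$ from our subdivisions, and measurable sets $H'\subset D'$, $H\subset D$. Put
$$X=\eta^{-4}\int_H\int_{H'}\Delta\Gamma_\sigma(P,Q)\,dQ\,dP.$$
Let $Y=X_k\cdots X_2$, with $2\le k\le k_0+1$, be one of the $Y_i$. After translations, $X_j=\Delta_j\Gamma_{\sigma_j}(P_j,P_{j-1})$, where $P_1$ is the centre of $D$. Let $P_0$ be the centre of $D'$, and put $\omega=P_k-P_0$, $\sigma_1=\sigma$, $\Delta_1=\Delta$. Let $D_j$ be the square of side $\eta$ centred at $P_j$, and let $S_j$ be its slab. Set
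$$H_0=H',\qquad H_1=H,\qquad H_j=D_j\quad(1<j<k),\qquad H_k=H'+\omega.$$

For $\epsilon\in\{0,1\}^k$, use the switching $\sigma_j$ between $S_{j-1}$ and $S_j$, and the switching $A^0+\epsilon_j\Delta_j1_{H_j}$ on $S_j$. Make it periodic in $\xi$, with a period so large that the forward cones of all the $D_j$, up to the top of $S_k$, lie in one period. Let $M$ be the alternating sum of the $2^k$ monodromy operators from the top of $S_0$ to the top of $S_k$.

By Duhamel's formula, the difference of the two propagators across $S_j$ is $\Psi_j\Theta_j$. The operator $\Theta_j$ solves the equation with $A^0$, restricts the solution to $H_j$ and multiplies it by $\Delta_j$. The operator $\Psi_j$ carries a source on $H_j$ to the top of $S_j$, using the switching with $\epsilon_j=1$. If $U_j$ is the propagator between $S_{j-1}$ and $S_j$, then $M$ equals
$$\Psi_k\Theta_kU_k\cdots\Psi_1\Theta_1U_1$$
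followed by translation by $-\omega$. By cyclic permutation, and with $H_k$ identified with $H_0$, $M$ has the same spectral radius as
$$\mathcal Y'=\big(1_{H_k}\Delta_kG_{\tilde\sigma_k}1_{H_{k-1}}\big)\cdots\big(1_{H_1}\Delta_1G_{\tilde\sigma_1}1_{H_0}\big).$$
Here $\tilde\sigma_j$ differs from $\sigma_j$ only on $S_{j-1}\cup S_j$.

For small $\eta$, no characteristic joins $D_1$ and $D_2$. So the factor $\Theta_2U_2\Psi_1$ has a bounded kernel, and $M$ is compact. By (5.4), $r(\mathcal Y')\le2^k$.

For $j\ge2$, (5.5) and the Lipschitz property show that the $j$th factor of $\mathcal Y'$ is within $O(\eta^3)$ of the operator with constant kernel $X_j$ on $H_j\times H_{j-1}$. The constants are uniform, since only finitely many $X_j$ occur. As $\eta^{-2}\le N$, the first factor is within $O(\eta^3N)$ of $1_H\Delta\Gamma_\sigma1_{H'}$.

Let $\mathcal Y$ be the product of these approximations. It has rank at most $n$, and its nonzero eigenvalues are those of $\eta^{2k}XY$. Also
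$$\|\mathcal Y\|\le C\eta^{2k}N,\qquad\|\mathcal Y-\mathcal Y'\|\le C\eta^{2k+1}N.$$
Lemma 2.3(ii) gives
$$r(XY)\le2^k\eta^{-2k}+C\eta^{1/(2n)}N\le CN^{1-4b},\qquad b=\frac1{32n(k_0+1)}.$$
By (2.1), $\|X^\circ\|\le CN^{1-4b}$.

Let $f(P,Q)$ be a scalar entry of $(\Delta\Gamma_\sigma)^\circ$ on the product of the two unit squares. Summing over the $\eta^{-4}$ pairs of small squares, we see that the integral of $f$ over any measurable product set is $O(N^{1-4b})$. The same then holds for its integral against $\varphi(P)\psi(Q)$ with $|\varphi|,|\psi|\le1$.

We finish with the usual comparison of cut norm and operator norm [12]. The fourth power of the operator norm of $f$ is at most
$$\int f(P,Q)\overline{f(P',Q)}\,f(P',Q')\overline{f(P,Q')}\,dP\,dQ\,dP'\,dQ'.$$
Integrating first in $P,Q$ bounds this by $CN^3N^{1-4b}$. This proves $(*)$.

*Step 6. Conclusion.* Let $g(T)$ be one plus the supremum of the norms of $G_\sigma$ on the strip $0<s<T$. Clearly $g(T)\le Ce^{CT}$. If $\delta=\sigma-A^0$ is supported in a strip of height $T$, then
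$$G_\sigma=G_0+G_0\delta G_0+G_0\delta G_\sigma\delta G_0.$$
By Step 2 and (5.3), such a switching satisfies, on the whole plane,
$$\|G_\sigma\|\le Cg(T),\qquad|\Gamma_\sigma|\le Cg(T). \tag{5.6}$$

Let $T\ge1$, and take any switching on $0<s<(n+1)T$. Let $\sigma_j$ equal $\sigma$ on $(j-1)T<s<jT$ and $A^0$ elsewhere. On the strip $0<s<(n+1)T$ put $K_j=1_{\{s>jT\}}(\sigma-A^0)G_{\sigma_j}$. For sources supported in $s>(j-1)T$ we have $G_\sigma=G_{\sigma_j}+G_\sigma K_j$. Since $K_{n+1}=0$,
$$G_\sigma=\sum_{j=0}^nG_{\sigma_{j+1}}K_j\cdots K_1. \tag{5.7}$$
By (5.6), the terms with $j<n$ have norm at most $Cg(T)^n$.

Split each $K_j$ into three parts: the part coming from $E_{\sigma_j}$, the block diagonal part of the remaining kernel, and the strictly upper triangular part of that kernel. The first has norm at most $C$. To estimate the second, expand $\sigma-A^0$ in a basis of $\operatorname{span}\mathcal D$ chosen from $\mathcal D$. Each unit square interacts with $O(T^2)$ others, so $(*)$ and (5.6) give the bound $CT^2g(T)^{1-b}$. The third part then has norm at most $CT^2g(T)$.

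The product of the $n$ strictly upper triangular parts is zero. Hence (5.7) yields an inequality of the kind known for matrices from [5]:
$$g((n+1)T)\le CT^{2n}g(T)^{n+1-b}.$$
The number $\gamma=\limsup T^{-1}\log g(T)$ is finite and nonnegative, and it satisfies $(n+1)\gamma\le(n+1-b)\gamma$. Thus $\gamma=0$.

Finally, let $z$ be a solution with $|z|\le1$ on $s=0$. Let $\chi(s)$ be smooth, equal to $0$ for $s\le0$ and to $1$ for $s\ge1$. Then $\chi z=(E_\sigma+\Gamma_\sigma)(\chi'z)$. Replacing $\sigma$ by $A^0$ outside $0<s<T$ and using (5.6), we obtain $V(T)\le CTg(T)$ for $T\ge2$. Therefore $\lambda\le0$. □

We return to the inclusion of Goursat–Darboux type. Call its boundary value problem $x(t,0)=\alpha(t)$, $x(0,\tau)=\beta(\tau)$ *absolutely stable* if there are $C$ and $\varepsilon>0$ such that all solutions satisfy, almost everywhere,
$$|x|+|x_t|+|x_\tau|\le Ce^{-\varepsilon\min(t,\tau)}\big(\|\alpha\|_{W^{1,\infty}}+\|\beta\|_{W^{1,\infty}}\big). \tag{5.8}$$

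**Theorem 5.2.** *For the unconstrained inclusion (2.5) with compact $\mathcal M$, we have $\lambda=\lambda_{\rm per}$. Its boundary value problem is absolutely stable if and only if $\lambda_{\rm per}<0$. If $A_1=A_2=0$ throughout $\mathcal M$, then also $h^{-1}\log\rho_h\to\lambda$ as $h\to0$.*

*Proof.* Fix $c>0$ and put $u=x_t+cx$, $v=x_\tau+cx$. Every solution of (2.5) gives a solution $z=(x,v,u)$ of
$$\begin{gathered}x_t=u-cx,\qquad v_t=w+c(u-cx),\qquad u_\tau=w+c(v-cx),\\ w=A_1(u-cx)+A_2(v-cx)+A_3x.\end{gathered} \tag{5.9}$$
This is an inclusion of the form (2.6), with speeds $\pm1$.

For any solution of (5.9), the distribution $f=v-x_\tau-cx$ satisfies $f_t=-cf$. For a Floquet solution, $e^{-\nu s}f$ is doubly periodic and is annihilated by $\partial_t+\nu+c$. If $\operatorname{Re}\nu>-c$, all its Fourier coefficients vanish. Then $x$ is a nonzero Floquet solution of (2.5).

Theorem 5.1 therefore gives $\lambda\le\max(\lambda_{\rm per},-c)$. Letting $c\to\infty$ proves the equality. The last assertion now follows from Theorem 4.1.

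If $\lambda_{\rm per}<0$, the exponent of (5.9) is negative. Let $z^\parallel$ solve the system with coefficient $\sigma^\parallel$ in the quadrant, with the same incoming boundary values as $z$. By Step 2 above, $z^\parallel$ obeys a bound of the form (5.8). The difference $z-z^\parallel$, extended by zero, is $G_\sigma$ applied to the source $\sigma^\perp z^\parallel$ on the quadrant. Exponential decay of the propagators and finite speed of propagation give (5.8), with a smaller $\varepsilon$.

The converse is proved as in Theorem 3.3. One uses that $y(T,T)$ returns arbitrarily close to $y(0,0)$ for arbitrarily large $T$. □

## 6. Discrete inclusions with state constraints

The proof of Theorem 3.1 changes coefficients at single points. A state constraint can forbid such changes, and the result then fails.

**Theorem 6.1.** *Consider problem (2.4) for the inclusion (2.2). Let $F$ be a coordinate subspace of codimension three, and let $\mathcal M$ be a finite set of triples of integer matrices. There is such a problem with $\rho=1$ and $\rho_{\rm per}=0$. No algorithm computes $\rho$ to within $1/3$ for all such problems. Both assertions remain true when $\mathcal M$ is replaced by its convex hull.*

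*Proof.* We use two results of [4] on finite sets of square tiles with coloured edges. It is undecidable whether such a set tiles the plane, and there is a set which tiles the plane but admits no periodic tiling.

Let the tiles be $1,\dots,N$. Write the state as $x=(u,w)\in\mathbb R^N\times\mathbb R^3$, and put $F=\{w=0\}$ and $\ell(u)=\sum_ju^j$. To the tile $i$ assign the linear rule
$$u_{t,\tau}=\ell(u_{t,\tau-1})\,e_i,\qquad w^1_{t,\tau}=\ell(u_{t,\tau-1})-\ell(u_{t-1,\tau}),$$
$$w^2_{t,\tau}=\sum_{j\text{ not allowed below }i}u^j_{t,\tau-1},\qquad w^3_{t,\tau}=\sum_{j\text{ not allowed left of }i}u^j_{t-1,\tau}.$$
A switching with values in the convex hull is a field of probability vectors $\pi_{t,\tau}$.

If the tiles cover the plane, a tiling gives an admissible solution with $|x|=1$. So $V(T)\ge1$.

For any admissible solution, the condition $w^1=0$ and the rule for $u$ show that $\ell(u)$ equals one constant $\ell_0$ on the levels $0,\dots,T$. Hence $u=\ell_0\pi$ on the levels $1,\dots,T$, and $V(T)\le\sqrt N$.

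If $\ell_0\ne0$, the conditions $w^2=w^3=0$ say that all tiles in the supports of $\pi$ at neighbouring points match. Choosing the first tile in each support, we tile the strip $1\le s\le T$. If the plane cannot be tiled, compactness rules this out for large $T$, and then $V(T)=0$.

Thus $\rho=1$ when the plane can be tiled, and $\rho=0$ otherwise. This proves the assertion about algorithms. The same reasoning, with complex $\ell_0$, turns a Floquet solution into a periodic tiling. An aperiodic set of tiles therefore has $\rho=1$ and $\rho_{\rm per}=0$. □

We close with an unconstrained example showing that switchings depending only on the level are not enough in Theorem 3.1. Let $n=2$, $\theta>0$ and
$$x_{t,\tau}\in\big\{\theta\,(x^i_{t,\tau-1}+x^{3-i}_{t-1,\tau})\,e_i:\ i=1,2\big\}.$$
If $i$ depends only on $t+\tau$, then after one step all states on a level are multiples of the same basis vector. One of the two terms then vanishes, and the rate is at most $\theta$.

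If instead $i=i(t)$ alternates with $t$, then $x_{t,\tau}=(2\theta)^{t+\tau}e_{i(t)}$ is a Floquet solution. No solution grows faster, so $\rho=\rho_{\rm per}=2\theta$. For $1/2\le\theta<1$, every switching that depends only on the level is exponentially stable, but the inclusion is not absolutely stable.

## References

[1] S. Amin, F. M. Hante, and A. M. Bayen, *Exponential stability of switched linear hyperbolic initial-boundary value problems*, IEEE Transactions on Automatic Control **57** (2012), 291–301.

[2] A. Benzaouia, A. Hmamed, F. Tadeo, and A. El Hajjaji, *Stabilisation of discrete 2D time switching systems by state feedback control*, International Journal of Systems Science **42** (2011), 479–487.

[3] M. A. Berger and Y. Wang, *Bounded semigroups of matrices*, Linear Algebra and Its Applications **166** (1992), 21–27.

[4] R. Berger, *The undecidability of the domino problem*, Memoirs of the American Mathematical Society **66** (1966).

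[5] J. Bochi, *Inequalities for numerical invariants of sets of matrices*, Linear Algebra and Its Applications **368** (2003), 71–81.

[6] T. Bousch and J. Mairesse, *Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture*, Journal of the American Mathematical Society **15** (2002), 77–111.

[7] E. Fornasini and G. Marchesini, *Doubly-indexed dynamical systems: state-space models and structural properties*, Mathematical Systems Theory **12** (1978), 59–72.

[8] L. Gurvits, *Stability of discrete linear inclusion*, Linear Algebra and Its Applications **231** (1995), 47–85.

[9] F. M. Hante and M. Sigalotti, *Converse Lyapunov theorems for switched systems in Banach and Hilbert spaces*, SIAM Journal on Control and Optimization **49** (2011), 752–770.

[10] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, Berlin, 1976.

[11] B. Lins and A. Peperko, *The Berger–Wang formula for order-preserving homogeneous maps on cones*, arXiv:2509.02787, 2025.

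[12] L. Lovász, *Large Networks and Graph Limits*, American Mathematical Society, Providence, 2012.

[13] E. N. Mahmudov, *Optimization of discrete and differential inclusions of Goursat-Darboux type with state constraints*, Advances in Difference Equations **2006** (2006), Article ID 41962, 1–16.

[14] I. D. Morris, *The generalised Berger–Wang formula and the spectral radius of linear cocycles*, Journal of Functional Analysis **262** (2012), 811–824.

[15] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*, Springer, New York, 2000.

[16] V. S. Shulman and Yu. V. Turovskii, *Formulae for joint spectral radii of sets of operators*, Studia Mathematica **149** (2002), 23–37.
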